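# A Short Proof of Equilibrium Domination in the Two-Player Kidney Exchange Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-player kidney exchange game with pairwise exchanges, each player chooses her internal exchanges and wants as many of her own patients as possible to be transplanted. An independent agent then arranges the external exchanges. Carvalho, Lodi, Pedroso and Viana showed that every pure Nash equilibrium that does not maximize the number of transplants is dominated by one that does. We give a short, self-contained proof of this theorem. We forbid external exchanges at a suitable set of nodes and take a maximum matching with the fewest external edges. The proof also shows that a dominating equilibrium of an instance with $n$ nodes can be found by solving at most $n+3$ weighted matching problems.

## 1 Introduction

A kidney patient may have a willing donor with whom she is incompatible. Two such patient-donor pairs can swap donors if each donor suits the other patient. When only these pairwise exchanges are allowed, the pairs are the nodes of a graph, the possible swaps are its edges, and an exchange plan is a matching. A maximum matching gives the largest number of transplants.

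**Multi-Agent Kidney Exchange.** When hospitals or countries merge their pools, each participant cares mainly about its own patients. One line of work designs mechanisms under which hiding pairs does not pay, at some cost in transplants [1]. Another studies deviations by coalitions [6].

Carvalho, Lodi, Pedroso and Viana [4, 5] let two players choose their own internal exchanges, and called the resulting game 2-KEG. They showed that it has a *social welfare equilibrium* (SWE), that is, a pure Nash equilibrium (NE) that is a maximum matching, and that one can be found in polynomial time. Their central result is that every NE that is not a maximum matching is dominated by an SWE [4, Corollary 4.11]. Carvalho and Lodi [3] extended the existence of an SWE to any number of players, and quote the domination theorem for two.

The proof of domination in [4] is the only one we know. It characterizes the alternating paths along which a player can improve, augments the given equilibrium, and reroutes the augmenting paths until no player can improve. Rerouting may cycle. Termination is therefore argued through a count of how often a path switches between the players, together with a special search rule, and no polynomial bound is stated. (We work from the report [4], and all numbering refers to it rather than to the journal version [5].)

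**Our Contributions.** We prove the domination theorem for 2-KEG on arbitrary graphs, by a different algorithm that runs in polynomial time (Theorem 4.3). The argument has two parts.

1. Each player can guarantee her old utility, in a maximum matching, by keeping certain nodes away from the external exchanges.
2. If these sets of nodes are minimal, then withholding them costs neither player a best reaction. Hence, among the maximum matchings that withhold both sets, one with the fewest external edges is an equilibrium.

No rerouting or termination argument is needed. The game, Lemma 2.1 and the idea of minimizing the number of external edges come from [4], and Properties 2.2 and 2.3 are standard matching arguments in the tradition of Berge [2]. We prove all of these below. The new ingredient is the use of minimal withheld sets. The only result we quote is that a maximum weight matching can be computed in polynomial time [7], and it is needed only for the running time.

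**Organization of the Paper.** Section 2 defines the game. Section 3 constructs a family of SWE, and Section 4 finds in this family one that dominates a given NE. Section 5 treats the SWE with the fewest external exchanges, and Section 6 concludes.

## 2 Definitions and preliminaries

An instance of 2-KEG is a graph $G=(V,E)$ whose nodes are partitioned into sets $V^A$ and $V^B$, owned by players $A$ and $B$. The *internal* edges of $A$ and $B$ form the sets $E^A$ and $E^B$. The *external* edges, which join $V^A$ to $V^B$, form the set $E^I$. For a matching $M$, let $V(M)$ be the set of $M$-matched nodes, and write $M^A=M\cap E^A$, $M^B=M\cap E^B$ and $M^I=M\cap E^I$. We denote symmetric difference by $\oplus$ and the size of a maximum matching of $G$ by $\nu$.

The players simultaneously choose matchings $M^A\subseteq E^A$ and $M^B\subseteq E^B$. The independent agent (IA) adds a largest matching $M^I$ of external edges on the remaining nodes. The *outcome* is $M=M^A\cup M^B\cup M^I$, and the utility of player $i\in\{A,B\}$ is

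$$u^i(M)=|V(M)\cap V^i|=2|M^i|+|M^I|.$$

It does not depend on how the IA breaks ties. We use the notation $u^i$ for all matchings.

An outcome is an NE if neither player can raise her utility by changing only her own internal matching. It is an SWE if it is also a maximum matching of $G$. An outcome $N$ *dominates* $M$ if $u^i(N)\ge u^i(M)$ for both players, with strict inequality for at least one.

Every maximum matching $N$ is an outcome of the strategies $N^A$ and $N^B$, because a better choice for the IA would give a larger matching. It satisfies

$$u^A(N)+u^B(N)=2\nu. \tag{2.1}$$

No outcome has a larger total, so no SWE is dominated.

Everything below also holds with the roles of $A$ and $B$ exchanged. For $W\subseteq V^B$, define

$$f^A(W)=\max\{u^A(L): L\text{ is a matching of }G-W\}.$$

This is the most that $A$ can obtain when $B$ withholds $W$. It does not increase as $W$ grows. For any matching $N$,

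$$u^A(N)\le f^A(W)\quad\text{if no external edge of }N\text{ meets }W, \tag{2.2}$$

since $N\setminus N^B$ is then a matching of $G-W$.

**Lemma 2.1** *An outcome $M$ is an NE if and only if $u^A(M)\ge f^A(V(M^B))$ and $u^B(M)\ge f^B(V(M^A))$.*

**Proof.** By (2.2), no reaction to $M^B$ gives $A$ more than $f^A(V(M^B))$. Let $L$ be a matching of $G-V(M^B)$ attaining this value. If $A$ plays $L^A$, then $L^I$ is available to the IA, so $A$ gets at least $2|L^A|+|L^I|=u^A(L)$. Thus $f^A(V(M^B))$ is the value of her best reaction. The same holds for $B$. $\square$

We need two elementary properties of a maximum matching $N$ and an arbitrary matching $L$.

**Property 2.2** *Let $(a,v)\in L$, where $a$ is $N$-unmatched. Then $N$ has an edge at $v$. Replacing that edge by $(a,v)$ gives a maximum matching with one more edge in common with $L$.*

**Proof.** If $v$ were $N$-unmatched, we could add $(a,v)$ to $N$. The removed edge is not in $L$, because the edge of $L$ at $v$ is $(a,v)$. $\square$

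We call this operation *swapping in* $(a,v)$.

**Property 2.3** *If $u^B(L)>u^B(N)$, then some component $p$ of $L\oplus N$ is a path from an $N$-unmatched node of $V^B$ to an $L$-unmatched node of $V^A$. In particular, $N\oplus p$ and $L\oplus p$ are matchings of sizes $|N|$ and $|L|$.*

**Proof.** The components of $L\oplus N$ are alternating paths and cycles. The nodes matched by exactly one of $L$ and $N$ are the ends of the paths. So some path $p$ has more $L$-matched ends in $V^B$ than $N$-matched ends in $V^B$. Its ends are not both $L$-matched, since otherwise $N\oplus p$ would be larger than $N$. Hence one end is $L$-matched and lies in $V^B$, while the other is $N$-matched and lies in $V^A$. Such a path has equally many edges from $L$ and from $N$. $\square$

## 3 Nash equilibria and social welfare

For $W\subseteq V$, let

$$\mathcal M(W)=\{N: N\text{ is a maximum matching of }G\text{ and no external edge of }N\text{ meets }W\}.$$

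Call a set $W\subseteq V^B$ *critical* if releasing any one of its nodes helps the opponent:

$$f^A(W\setminus\{w\})>f^A(W)\quad\text{for all }w\in W.$$

Critical subsets of $V^A$ are defined in the same way, using $f^B$. The empty set is critical.

The key observation is that withholding a critical set never leaves one of its nodes unmatched.

**Lemma 3.1** *If $W\subseteq V^B$ is critical, then every $N\in\mathcal M(W)$ matches all nodes of $W$. That is, $W\subseteq V(N^B)$.*

**Proof.** Suppose that some member of $\mathcal M(W)$ leaves $w\in W$ unmatched. Take a matching $L$ of $G-(W\setminus\{w\})$ with $u^A(L)>f^A(W)$. Among the members of $\mathcal M(W)$ that leave $w$ unmatched, choose $N$ with $|N\cap L|$ maximum.

By (2.2), $u^A(N)<u^A(L)$, so $L$ has an edge $(a,v)$ with $a\in V^A$ unmatched by $N$. The node $v$ is $N$-matched by Property 2.2, so $v\ne w$. As $L$ avoids $W\setminus\{w\}$, we get $v\notin W$. Swapping in $(a,v)$ therefore gives a member of $\mathcal M(W)$ that still leaves $w$ unmatched and shares more edges with $L$. This contradicts the choice of $N$. $\square$

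It follows that a player can react optimally while withholding a critical set of her own.

**Lemma 3.2** *Let $W\subseteq V^A$ be critical, and let $K\subseteq E^B$ be contained in a member of $\mathcal M(W)$. Then some $N\in\mathcal M(W)$ containing $K$ satisfies $u^A(N)\ge f^A(V(K))$.*

**Proof.** Take a matching $L$ of $G-V(K)$ with $u^A(L)=f^A(V(K))$. Among the members of $\mathcal M(W)$ that contain $K$, choose $N$ with $|N\cap L|$ maximum.

If $u^A(N)<u^A(L)$, then $L$ has an edge $(a,v)$ with $a\in V^A$ unmatched by $N$. By Lemma 3.1 with the players exchanged, $a\notin W$. So $(a,v)$ is either internal or disjoint from $W$. Swapping it in removes no edge of $K$, because $v\notin V(K)$. The result is a member of $\mathcal M(W)$ that contains $K$ and shares more edges with $L$, a contradiction. $\square$

**Theorem 3.3** *Let $W^A\subseteq V^A$ and $W^B\subseteq V^B$ be critical, and suppose that $\mathcal M(W^A\cup W^B)$ is nonempty. Then any member $N$ of this family with the fewest external edges is an SWE.*

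**Proof.** Lemma 3.2 with $K=N^B$ gives $R\in\mathcal M(W^A)$ with $R\supseteq N^B$ and $u^A(R)\ge f^A(V(N^B))$. By Lemma 3.1, $W^B\subseteq V(N^B)$, so $R$ matches $W^B$ internally. Hence $R\in\mathcal M(W^A\cup W^B)$, which gives $|R^I|\ge|N^I|$. Therefore

$$u^B(R)=2|R^B|+|R^I|\ge 2|N^B|+|N^I|=u^B(N).$$

By (2.1), $u^A(N)\ge u^A(R)\ge f^A(V(N^B))$. The same argument applies to $B$, so $N$ is an NE by Lemma 2.1. $\square$

## 4 Rational outcome: a dominant social welfare equilibrium

Let $M$ be an NE. If $f^A(W^B)\le 2\nu-u^B(M)$, then by (2.1) and (2.2) every member of $\mathcal M(W^B)$ gives $B$ at least $u^B(M)$. Algorithm 4.1 finds such a set for each player in turn.

---

**Algorithm 4.1** Computation of a dominant SWE

**Input:** a 2-KEG instance $G$ and an NE $M$
**Output:** an SWE that is at least as good as $M$ for both players

1. $W^A\leftarrow\emptyset$
2. **for** $(i,j)=(A,B)$ and then $(i,j)=(B,A)$ **do**
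3. &emsp; $S\leftarrow$ a member of $\mathcal M(W^i)$ maximizing $|S\cap M^j|$; $\;K\leftarrow S\cap M^j$
4. &emsp; $W^j\leftarrow$ an inclusion-minimal set $W\subseteq V(K)$ with $f^i(W)\le 2\nu-u^j(M)$
5. **end for**
6. **return** a member of $\mathcal M(W^A\cup W^B)$ with the fewest external edges

---

**Example 4.1** Let $G$ consist of the paths $(1,2,\dots,7)$ and $(8,9,10,11)$, with $V^A=\{1,4,5,6,9,10\}$. The first path is a known example of Roth, Sönmez and Ünver (see [3, Example 1.3]). Here $\nu=5$, and

$$M=\{(1,2),(3,4),(5,6),(9,10)\}$$

is an NE with utilities $(6,2)$. The maximum matching with the fewest external edges has utilities $(5,5)$, so it does not dominate $M$.

Since $M^B=\emptyset$, the first round gives $W^B=\emptyset$. In the second round $K=\{(5,6)\}$, and the bound in step 4 is $4$. We have $f^B(\emptyset)=f^B(\{5\})=5$ and $f^B(\{6\})=4$, so $W^A=\{6\}$. This forbids the edge $(6,7)$. The output is $\{(1,2),(3,4),(5,6),(8,9),(10,11)\}$, with utilities $(6,4)$.

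The next lemma shows that step 4 can be carried out. It is the only place where we use that $M$ is an equilibrium.

**Lemma 4.2** *Let $M$ be an NE, and let $W\subseteq V(M^A)$ be critical with $\mathcal M(W)\neq\emptyset$. Let $K$ be a largest subset of $M^B$ that is contained in a member of $\mathcal M(W)$. Then $f^A(V(K))\le 2\nu-u^B(M)$.*

**Proof.** By Lemma 3.2, some $N\in\mathcal M(W)$ containing $K$ satisfies $f^A(V(K))\le u^A(N)=2\nu-u^B(N)$. It suffices to show that $u^B(N)\ge u^B(M)$.

Suppose not. By Property 2.3, some component $p$ of $M\oplus N$ is a path from an $N$-unmatched node of $V^B$ to an $M$-unmatched node of $V^A$. The maximum matching $N\oplus p$ belongs to $\mathcal M(W)$, since neither $M$ nor $N$ has an external edge meeting $W$. It contains the disjoint sets $K\subseteq M\cap N$ and $p\cap M^B$. By the choice of $K$, the path $p$ has no edge of $M^B$.

Thus $M\oplus p$ contains $M^B$, and (2.2) gives

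$$f^A(V(M^B))\ge u^A(M\oplus p)=u^A(M)+1.$$

By Lemma 2.1, $M$ is not an NE, a contradiction. $\square$

We can now prove the main theorem.

**Theorem 4.3** *For every NE $M$ of 2-KEG, Algorithm 4.1 returns an SWE $N$ with $u^A(N)\ge u^A(M)$ and $u^B(N)\ge u^B(M)$. If $M$ is not a maximum matching, then $N$ dominates $M$. The algorithm can be implemented with at most $|V|+3$ weighted matching computations, and hence in polynomial time.*

**Proof.** Suppose that a round starts with a critical set $W^i\subseteq V(M^i)$ such that $\mathcal M(W^i)\ne\emptyset$. This is true of the first round. By Lemma 4.2, the set $V(K)$ satisfies the inequality of step 4, so $W^j$ exists. It lies in $V(M^j)$, and it is critical by minimality. Moreover, $S$ matches $W^j$ internally, so $S\in\mathcal M(W^A\cup W^B)$. The supposition thus holds for the second round too.

After both rounds, Theorem 3.3 applies and shows that $N$ is an SWE. By (2.1), (2.2) and step 4,

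$$u^B(N)=2\nu-u^A(N)\ge 2\nu-f^A(W^B)\ge u^B(M),$$

and likewise $u^A(N)\ge u^A(M)$. If $|M|<\nu$, then $N$ has the larger total utility, so one of these inequalities is strict.

It remains to count the work. A nonempty family $\mathcal M(W)$ is the set of maximum matchings of the graph obtained by deleting the external edges that meet $W$. Steps 3 and 6 are therefore weighted matching problems in such a graph. Give weight $|V|+1$ to the preferred edges ($M^j$ in step 3, the internal edges in step 6) and weight $|V|$ to the others. These steps take three computations in all, and the first also yields $\nu$.

Each value $f^i(W)$ takes one computation in $G-W$, where an edge weighs its number of ends in $V^i$. For step 4, scan $V(K)$ once and drop each node whose removal preserves the inequality. As $f^i$ is monotone, the resulting set is inclusion-minimal. The two scans take at most $|V|$ computations together. $\square$

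## 5 Refinement of SWE

With no nodes withheld, Theorem 3.3 also gives the existence and refinement results of [4] (Theorems 3.5, 3.7 and 5.6, and Lemma 5.8).

**Corollary 5.1** *In 2-KEG, every maximum matching with the fewest external edges is an SWE, and one can be found by a single weighted matching computation. All such matchings give the same pair of utilities.*

**Proof.** The first sentence follows from Theorem 3.3 with $W^A=W^B=\emptyset$ and the weights used for step 6. Suppose that two such matchings satisfy $u^B(L)>u^B(N)$, and take $p$ from Property 2.3. Since $p$ runs from $V^B$ to $V^A$, it has an odd number of external edges. So $L$ and $N$ have different numbers of external edges on $p$. One of the maximum matchings $L\oplus p$ and $N\oplus p$ then has fewer external edges than the minimum, a contradiction. Hence $u^B$ is the same for all of them, and so is $u^A$ by (2.1). $\square$

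**Remark 5.2** The report also states that this SWE minimizes the difference between the two utilities among all SWE [4, Theorem 5.9]. That statement, which is independent of the domination theorem, does not hold in general. In Example 4.1, replace the second path by a single edge $(8,9)$ with both ends in $V^B$. The unique maximum matching with the fewest external edges is $\{(2,3),(4,5),(6,7),(8,9)\}$, with utilities $(3,5)$. However, $\{(1,2),(3,4),(5,6),(8,9)\}$ is an SWE with utilities $(4,4)$.

## 6 Conclusions

In 2-KEG, every pure equilibrium that is not socially optimal is dominated by a socially optimal one, which can be computed in polynomial time. It suffices to withhold one critical set of nodes for each player and then minimize the number of external exchanges.

As in [4], domination compares the numbers of patients transplanted for each player, not their identities. Our proof uses the restriction to two players through (2.1) and through the fact that every external edge benefits both. It leaves open whether domination extends to the game with more players studied in [3].
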